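\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\calX}{\mathcal X}
\newcommand{\calA}{\mathcal A}
\newcommand{\calU}{\mathcal U}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uz}{\underline z}
\newcommand{\ux}{\underline x}

\begin{document}
\title{Mean Field Asymptotics of Markov Games with Large Interaction Groups: Sharp Conditions on the Group Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-state mean field Markov games under stationary strategies, in which a random number $K$ of the $N$ players meet in each time slot. Tembine, Le Boudec, El-Azouzi and Altman showed that such a game is asymptotically equivalent to a one-player problem driven by a differential equation, if $\E K^2<\infty$ and the drift is Lipschitz. We replace both hypotheses by sharp conditions on $K$. Suppose that $0<\E K<\infty$ and that the law of $K$ and the rules of a meeting depend neither on $N$ nor explicitly on the population profile. Then the equivalence holds for all rules and all interior initial profiles if and only if $\int_0^1 d\eps/\E[K\min(1,\eps\sqrt K)]=\infty$. In particular a moment of order $3/2$ suffices. To include boundary profiles, $\sqrt K$ must be replaced by $K$. With a finite mean alone, the equivalence survives at interior profiles along subsequences: the population follows a possibly random solution, whose law the player cannot affect. The positive statements so far extend to rules that depend regularly on the profile. Finally, for tails $O(k^{-p})$ with $3/2<p<2$, the payoff error is $O(N^{-2(p-1)^2/p})$ plus a multiple of the initial error, provided the solution stays away from the boundary and the discount rate is large. This exponent is optimal.
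\end{abstract}

\section{Introduction}

Consider a population of $N$ players, each with a state in a finite set. In every time slot a group of random size $K$ is formed. Its members choose actions, collect gains and change state together. Each player evaluates her gains with a discount over an infinite horizon.

The main theorem of Tembine, Le Boudec, El-Azouzi and Altman \cite{TLEA} reduces this game, for large $N$, to a game between one player and the solution of an ordinary differential equation (ODE). The state of the player converges to a jump process and her payoff converges, also when she deviates from the common strategy. The main scaling assumption is $\E K^2<\infty$, and the drift and jump rates are assumed to be Lipschitz. This leaves out heavy-tailed group sizes. It is not just a technical restriction, since a large group can detect a small change in the population and then amplify it.

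In this paper we determine which group size distributions allow the reduction. Call a model \emph{plain} if its data depend neither on $N$ nor explicitly on the population profile, and call a profile \emph{interior} if every state has positive mass. For plain models and stationary strategies there are three thresholds.
\begin{itemize}
\item Near the second moment, an integral test is necessary and sufficient for the reduction to hold for all rules and all initial profiles.
\item Near the moment of order $3/2$, a second integral test is necessary and sufficient for it to hold for all rules and all interior initial profiles.
\item A finite first moment is enough to make one player negligible at an interior profile, even when the ODE has many solutions. Along subsequences she faces a possibly random solution whose law does not depend on her strategy.
\end{itemize}
Between the moments $3/2$ and $2$ we also find the optimal rate of convergence of payoffs, for solutions that stay away from the boundary and large discount rates.

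The exponents have a simple origin. A shift of size $\eps$ in the profile changes the law of a sample of $k$ players by at most $k\eps$. At an interior profile it changes it only by $O(\eps\sqrt k)$. The group then moves up to $k$ players.

\subsection{Related Work}

The proof in \cite{TLEA} rests on the law of large numbers of Bena\"im and Le Boudec \cite{BLB}, which needs a second moment and a regular drift. Kurtz's theorem \cite[Chapter 11]{EK} needs only a first moment of the jumps, but assumes a locally Lipschitz drift. Without regularity, limit points solve a differential inclusion \cite{GG}. Our Proposition~\ref{prop:basic} is of this classical kind.

The closest result that derives convergence from the group size alone is due to Mach, Sturm and Swart \cite[Theorem 5]{MSS}. They treat uncontrolled systems on Polish spaces. When every member of a group may react to all the others, their condition (1.23) is again $\E K^2<\infty$. For finite state spaces, Theorem~\ref{thm:main} replaces it by the exact conditions. Errors of order $1/N$ are known under smoothness assumptions on the coefficients \cite{BHK,Gast}. Theorem~\ref{thm:rate} assumes no smoothness and covers infinite variance.

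For finite-state games with individual transitions and Lipschitz rates, Doncel, Gast and Gaujal \cite{DGG} prove convergence of equilibria in local strategies. Random limit flows appear in Lacker's work on nondegenerate diffusion games \cite{Lacker}, where a change of measure shows that few players are influential; see also \cite{FLP}. Theorem~\ref{thm:random} also uses a change of measure. In our setting a deviation may cause transitions that are otherwise impossible, so we compare the population with a translated copy of itself.

Several ingredients come from elsewhere. The test at the second moment is the classical non-explosion criterion for a Markov branching process \cite{Harris}, applied to the size-biased group size. The $\sqrt k$ sensitivity of product measures, and the fact that majority attains it, are standard; see \cite{OD}. Majority dynamics with power-law groups have been studied in physics \cite{Zan,MPKA}, and the moment of order $3/2$ appears in the linear stability analysis of Muslim, Park, Kim and Anugraha \cite{MPKA}. The selection of extremal solutions by small noise, seen in Section~\ref{sec:ex}, goes back to Bafico and Baldi \cite{BB} for diffusions.

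\subsection{Structure}

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the assumptions and the results. Section~\ref{sec:ex} illustrates the three regimes with a majority game and a contagion game, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Model description}\label{sec:model}

\subsection{Mean Field Markov Process With $N$ Players}

We use the model of \cite{TLEA}. Throughout, $|\cdot|$ is the $\ell^1$ norm.

$\bullet$ \emph{States.} The state space $\calX$ has $d<\infty$ elements, and $\Delta$ is the simplex of probability vectors on $\calX$. The action set $\calA$ is finite.

$\bullet$ \emph{Time.} Slot $n$ starts at time $n/N$. The population profile $M_n\in\Delta$ is the empirical distribution of the $N$ states at that time. We put $M^N(t)=M_{\lfloor Nt\rfloor}$.

$\bullet$ \emph{Strategies.} A stationary strategy $u$ plays $a$ in state $x$ with probability $u(a|x)$. These strategies form a compact set $\calU$.

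$\bullet$ \emph{Meetings.} Given $M_n=m$, a size $K=k\in\{0,\dots,N\}$ is drawn with probability $J^N_k(m)$. Then an ordered list of $k$ distinct players is drawn uniformly. They choose their actions independently, which gives a list $\uz\in(\calX\times\calA)^k$. Their new states are $\ux'\in\calX^k$ with probability $L^N_k(\uz;\ux'|m)$. The other players do not move.

\subsection{Payoffs}

In slot $n$ player $j$ receives a gain $G_j(n)\in[-1,1]$, which is zero if she is not in the group. Let $g^N_k(\uz|m)$ be the expected gain of the first member of the list. We assume that permuting the list permutes the new states and the gains, in law. This loses nothing, as the order of the list is uniform.

Let $\ell^N_k(\uz;x'|m)$ be the first marginal of $L^N_k$. What happens to one member is summarized by the vector
\[
c^N_k(\uz,m)=J^N_k(m)\Big(\big(\ell^N_k(\uz;x'|m)\big)_{x'\in\calX},\ g^N_k(\uz|m)\Big),
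\qquad |c^N_k(\uz,m)|\le 2J^N_k(m).
\]

\subsection{Focus on One Player}

Player 1 uses $v\in\calU$ and all the others use $u\in\calU$. Her state in slot $n$ is $X_n$, and $X^N(t)=X_{\lfloor Nt\rfloor}$. For a discount rate $\beta>0$ her payoff is
\[
R^N(v,u)=\E\sum_{n\ge0}e^{-\beta n/N}G_1(n).
\]
The initial configurations are deterministic, with $X_0=x_0$ and $M^N(0)\to m_0$.

\section{Main Results}\label{sec:main}

\subsection{Scaling Assumptions}

The limit data are written $J_k,L_k,g_k,c_k$, and correspond to $N=\infty$. For $h\ge0$ let
\[
\Eb[h(K)]=\sup_{N\le\infty}\ \sup_m\ \sum_kJ^N_k(m)h(k).
\]
\begin{description}
\item[A1] $\kappa:=\Eb[K]\in(0,\infty)$, and $\Eb[K;K>b]\to0$ as $b\to\infty$.
\item[A2] For each $k$ and $\uz$, $c_k(\uz,\cdot)$ is continuous and $c^N_k(\uz,\cdot)\to c_k(\uz,\cdot)$ uniformly.
\end{description}
The next two assumptions concern only the explicit dependence of the data on the profile. They do not make the drift Lipschitz. In both, $\Lambda$ is a finite constant.
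\begin{description}
\item[A3] $\sum_kk\max_{\uz}|c_k(\uz,m)-c_k(\uz,m')|\le\Lambda|m-m'|$ for all $m,m'$.
\item[A4] For all $N$ and all $N$-player profiles $m,m'$,
\[
\sum_{k\ge0}\max_{\uz}\sum_{\ux'}\Big(\sqrt{J^N_k(m)L^N_k(\uz;\ux'|m)}-\sqrt{J^N_k(m')L^N_k(\uz;\ux'|m')}\Big)^2\le\Lambda|m-m'|^2 .
\]
\end{description}
A model is \emph{plain} if $J_k,L_k,g_k$ depend neither on $m$ nor on $N$, with the convention that no meeting takes place when $K>N$. For a plain model, A1--A4 reduce to $0<\E K<\infty$, and $\Eb[h(K)]=\E[h(K)]$ whenever $h(0)=0$. In a plain model, a type reserved for player 1, as in \cite{TLEA}, can be recorded in her actions instead of her state. It therefore does not prevent $m_0$ from being interior.

For $\gamma\in\{\frac12,1\}$ we define a modulus and an Osgood condition:
\[
\omega_\gamma(\eps)=\Eb\big[K\min(1,\eps K^\gamma)\big],
\qquad\qquad
(\mathrm O_\gamma)\quad\int_0^1\frac{d\eps}{\omega_\gamma(\eps)}=\infty .
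\]
Condition $(\mathrm O_\gamma)$ holds if $\Eb[K^{1+\gamma}]<\infty$. In a plain model with $\P(K\ge k)\asymp k^{-p}$, the modulus is of order $\eps^{(p-1)/\gamma}$ for $1<p<1+\gamma$ and of order $\eps\log(1/\eps)$ for $p=1+\gamma$. In that case $(\mathrm O_\gamma)$ holds exactly when $p\ge1+\gamma$.

\subsection{Convergence results}

Given $u$ and $m$, put $\mu(x,a)=m_xu(a|x)$. The jump rates $A^w$ and the payoff rate $r^w$ of a player with strategy $w$ are the components of
\begin{align*}
\Phi^w(x,m)&=\big((A^w(x,x';m))_{x'\in\calX},\ r^w(x,m)\big)\\
&=\sum_{k\ge1}k\sum_aw(a|x)\sum_{\uz}\mu^{\otimes(k-1)}(\uz)\,c_k\big(((x,a),\uz),m\big).
\end{align*}
The dependence on $u$ is left implicit. The factor $k$, which is absent from the formula printed in \cite{TLEA}, is there because a given player belongs to a group of size $k$ with probability $k/N$. Under A1--A2 the series converges uniformly, so $\Phi$ is continuous in $(m,u,w)$. Also $|\Phi|\le2\kappa$. With $\lambda(m)=\sum_kkJ_k(m)=\sum_{x'}A^w(x,x';m)$, the mean field ODE is
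\begin{equation}\label{eq:ode}
\dot m=f(m),\qquad f_{x'}(m)=\sum_xm_xA^u(x,x';m)-\lambda(m)m_{x'} .
\end{equation}
Let $\Sol(u,m_0)$ be the set of its solutions in $\Delta$ starting from $m_0$. Every solution satisfies
\begin{equation}\label{eq:interior}
m_x(t)\ge e^{-\kappa t}m_x(0).
\end{equation}

\begin{defn}
The \emph{macroscopic player} driven by a path $m(\cdot)$ is the jump process $X$ with $X(0)=x_0$ and rates $A^v(x,x';m(t))$, $x'\ne x$. Her payoff is
\[
R(v,u;m)=\E\int_0^\infty e^{-\beta t}r^v(X(t),m(t))\,dt .
\]
\emph{Asymptotic equivalence} holds at $m_0$ if for every $u$ there is $m\in\Sol(u,m_0)$ such that, for all $v$, all $x_0$ and all initial configurations with $M^N(0)\to m_0$,
\begin{itemize}
\item[(a)] $(X^N,M^N)$ converges in law to $(X,m)$ in the Skorohod topology;
\item[(b)] $R^N(v,u)\to R(v,u;m)$.
\end{itemize}
\end{defn}

This is the conclusion of the main theorem of \cite{TLEA}, whose two payoff statements are (b) with $v=u$ and with general $v$. Initial conditions that converge in probability are covered by conditioning.

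\begin{prop}\label{prop:basic}
Assume A1--A2, and let the $N$-player game be played with strategies $(v_N,u_N)\to(v,u)$. Then $(M^N)$ is tight and its limit laws are carried by $\Sol(u,m_0)$. If $\Sol(u,m_0)=\{m\}$, then (a) holds and $R^N(v_N,u_N)\to R(v,u;m)$. The same is true along subsequences.
\end{prop}

The theorem of \cite{TLEA}, with continuous data and with its hypotheses read uniformly in $N$ and $m$, is the case of a bounded second moment and a Lipschitz drift. Our main result removes both restrictions.

\begin{thm}[Sharp conditions for asymptotic equivalence]\label{thm:main}\ 
\begin{itemize}
\item[(i)] Assume A1--A3. Under $(\mathrm O_{1/2})$, asymptotic equivalence holds at every interior $m_0$. Under $(\mathrm O_1)$, it holds at every $m_0\in\Delta$. In both cases the solution is unique, and the convergence in (b) is uniform in $(v,u)\in\calU^2$, with a continuous limit.
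\item[(ii)] Let $J$ be any law with finite positive mean. If $J$ violates $(\mathrm O_{1/2})$, there are a plain model with size law $J$, two states and one action, an interior $m_0$, and initial configurations with $M^N(0)\to m_0$, such that $R^N$ does not converge. If $J$ violates $(\mathrm O_1)$, the same is true with $m_0$ on the boundary.
\end{itemize}
\end{thm}

\subsection{Case with a First Moment Only}

When $(\mathrm O_{1/2})$ fails, a vanishing perturbation can have a macroscopic effect in bounded time. One might then expect a single player to be able to choose which solution the population follows. At an interior profile she cannot.

\begin{thm}[Equivalence without uniqueness]\label{thm:random}
Assume A1, A2 and A4. Fix $u$ and initial configurations with $M^N(0)\to m_0$, where $m_0$ is interior. Every subsequence has a further subsequence and a probability $\Pi$ on $\Sol(u,m_0)$, both independent of $v$, along which the following holds. For every $v$, $(X^N,M^N)$ converges in law to $(X,m)$, where $m$ has law $\Pi$ and, given $m$, $X$ is the macroscopic player driven by $m$. Moreover
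\[
\sup_{v\in\calU}\Big|R^N(v,u)-\int R(v,u;m)\,\Pi(dm)\Big|\longrightarrow0 .
\]
\end{thm}

The first moment cannot be dropped: a plain model with $\E K=\infty$ and constant gain $1$ has $R^N\to\infty$. Section~\ref{sec:ex} shows that $\Pi$ need not be a point mass, and that the theorem can fail on the boundary.

\subsection{Rate of convergence}

\begin{thm}\label{thm:rate}
Consider a plain model with $\E K>0$ and an interior $m_0$. Assume either that $\P(K\ge k)=O(k^{-p})$ with $3/2<p<2$, or that $\E K^2<\infty$, in which case put $p=2$. Let $m$ be the solution of \eqref{eq:ode}, and put
\[
\alpha=\frac{2(p-1)^2}{p},\qquad e_N=N^{-\alpha}+|M^N(0)-m_0| .
\]
\begin{itemize}
\item[(i)] For every $T$, the total variation distance between the laws of $(X_n)_{n\le NT}$ and $(X(n/N))_{n\le NT}$ is at most $C_Te_N$, uniformly in $u$ and $v$.
\item[(ii)] Suppose that $p=2$, or that $m_x(t)\ge\rho>0$ for all $x,t$. There is $\beta_0$, depending only on $J$, $d$ and, in the second case, $\rho$, such that $|R^N(v,u)-R(v,u;m)|\le Ce_N$ for each $\beta>\beta_0$.
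\item[(iii)] Let $\P(K\ge k)=k^{-p}$ with $3/2<p<2$. There is a plain model with a constant interior solution such that, for each $\beta>0$ and some $c>0$, $R^N-R\ge cN^{-\alpha}$ for all large even $N$, with $M^N(0)=m_0$.
\end{itemize}
\end{thm}

The exponent $\alpha$ increases from $1/3$ to $1$. It is larger than the exponent $1-1/p$ of the fluctuations of $M^N$.

\subsection{Equilibrium and optimality}

As in \cite{TLEA}, call $u$ an $\eps$-equilibrium if $R(u,u)\ge\sup_{v\in\calU}R(v,u)-\eps$, and $\eps$-optimal for the team if $R(u,u)\ge\sup_{v\in\calU}R(v,v)-\eps$, and likewise for $R^N$. To pass to the limit in these notions, \cite{TLEA} assumes uniform convergence of the payoffs. Theorem~\ref{thm:main}(i) proves it. Under its hypotheses $\eps_N=\sup_{v,u}|R^N-R|$ tends to $0$. Hence an $\eps$-equilibrium of either game is an $(\eps+2\eps_N)$-equilibrium of the other, and the same holds for the team problem.

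\section{Illustrating examples}\label{sec:ex}

Both examples are plain models with two numerical states, and $y$ denotes the mean state of the population. A member gains the average state of the other members, or $0$ if she is alone. Thus $r=\kappa'y$ with $\kappa'=\E[K;K\ge2]$.

$\bullet$ \emph{Majority game.} The states are $\pm1$ and there is one action. All members adopt the majority state of the group, with ties settled by a fair coin. Let $h_k(y)$ be the expected sign of a sum of $k$ independent $\pm1$ variables of mean $y$, where the sign of $0$ is $0$.

$\bullet$ \emph{Contagion game.} The states are $0$ and $1$ and the actions are Hawk and Dove. If some member is in state $1$ or plays Hawk, all members move to state $1$. Otherwise nothing changes. The population plays Dove. Let $h_k(y)=1-(1-y)^k$.

In both games the ODE is
\begin{equation}\label{eq:F}
\dot y=F(y):=\sum_{k\ge1}kJ_k\,\big(h_k(y)-y\big),
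\end{equation}
and $y\equiv0$ is a solution. The point $y=0$ is interior in the first game and on the boundary in the second. These two games prove Theorem~\ref{thm:main}(ii). For power laws, the failure occurs even if the population starts exactly at $y=0$.

\begin{prop}\label{prop:ex}
Let $\P(K\ge k)=k^{-p}$ for $k\ge1$, and let $y^N(0)=0$.
\begin{itemize}
\item[(i)] In the majority game with $1<p<3/2$, equation \eqref{eq:F} has a unique solution $y^*$ with $y^*(0)=0$ and $y^*(t)>0$ for $t>0$. Along even $N$, the law of $y^N$ converges to $\frac12\delta_{y^*}+\frac12\delta_{-y^*}$.
\item[(ii)] In the contagion game with $1<p<2$, $y^N\equiv0$ if player 1 plays Dove. If she plays Hawk, the expected time until $y^N\ge1/4$ is bounded in $N$.
\end{itemize}
\end{prop}

For plain models with these size laws we obtain the following picture.
\begin{center}
\begin{tabular}{|c|p{4.2cm}|p{4.2cm}|}
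\hline
 & interior $m_0$ & boundary $m_0$\\ \hline
$p\ge2$ & deterministic limit & deterministic limit\\ \hline
$3/2\le p<2$ & deterministic limit & one player may move the population\\ \hline
$1<p<3/2$ & limits may be random, but one player cannot affect them & one player may move the population\\ \hline
\end{tabular}
\end{center}

\section{Concluding remarks}\label{sec:concl}

The reduction to one player against an ODE combines two facts: a player does not affect the population, and the population is deterministic. For plain models at interior profiles, the first needs only a finite mean group size, while the second is governed by $(\mathrm O_{1/2})$. A condition close to the second moment is needed only on the boundary. These conditions are sharp over all rules with a given size law, and a particular rule may need less. We have not treated strategies that observe the population, nor identified $\Pi$ in general.

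\section*{Appendix}

The constants $C,c>0$, and those in $O(\cdot)$, do not depend on $N$, on the strategies or on the current state. Let $\calF_n$ be the history up to the start of slot $n$. Put
\[
\delta_N=\sup_m\sum_kk\max_{\uz}|c^N_k(\uz,m)-c_k(\uz,m)|,\qquad \eta_N=\delta_N+\omega_1(1/N).
\]
Under A1--A2, splitting the sums at a fixed size shows that $\eta_N\to0$. Also $\eta_N\ge\kappa/N$. In a plain model $\eta_N\le3\omega_1(1/N)$. This is $O(N^{1-p})$ for tails $O(k^{-p})$ with $1<p<2$, and $O(1/N)$ if $\E K^2<\infty$.

\subsection*{Four lemmas}

\begin{lem}[One slot]\label{lem:slot}
Suppose that player $j$ is in state $x$ in slot $n$ and has strategy $w\in\{u,v\}$. Then
\[
N\Big(\big(\P(j\text{ is selected and ends in }x'\,|\,\calF_n)\big)_{x'},\ \E[G_j(n)|\calF_n]\Big)=\Phi^w(x,M_n)+O(\eta_N).
\]
Consequently
\begin{align}
N\,\E[M_{n+1}-M_n|\calF_n]&=f(M_n)+O(\eta_N),\label{eq:drift}\\
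R^N(v,u)&=\E\int_0^\infty e^{-\beta t}r^v(X^N(t),M^N(t))\,dt+O(\eta_N).\label{eq:pay}
\end{align}
\end{lem}

\begin{proof}
By symmetry the left side equals $\sum_kk\,\E\, c^N_k(((x,a),\uz),M_n)$, where $a$ has law $w(\cdot|x)$ and $\uz$ lists the states and actions of $k-1$ other players drawn without replacement. Replacing $c^N_k$ by $c_k$ costs at most $\delta_N$.

We turn the law of $\uz$ into $\mu^{\otimes(k-1)}$ in three steps, measuring costs in $\ell^1$. Making player 1 use $u$, if she is in $\uz$, costs at most $2(k-1)/(N-1)$. Next we draw with replacement. By Diaconis and Freedman \cite[Theorem 4]{DF}, the laws of $i$ draws with and without replacement from an urn of $n$ balls in $d$ colours differ by at most $2di/n$. So this step costs at most $2d(k-1)/(N-1)$. Returning player $j$ to the urn costs at most $2(k-1)/N$. The total cost is at most $\min(2,Ck/N)$. Multiplying by $2kJ_k(M_n)$ and summing gives $O(\omega_1(1/N))$.

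Summing over $j$ gives \eqref{eq:drift}, since player 1 contributes $O(1/N)$. Summing over $n$ gives \eqref{eq:pay}.
\end{proof}

\begin{lem}[Fluctuations]\label{lem:mart}
Let $W_n=\sum_{i<n}(M_{i+1}-\E[M_{i+1}|\calF_i])$. For $1\le\sigma\le2$ and $0<b\le\infty$,
\[
\E\max_{i\le n}|W_i|^\sigma\le CN^{-\sigma}\Big(\big(n\,\Eb[K^2;K\le b]\big)^{\sigma/2}+n\,\Eb[K^\sigma;K>b]\Big).
\]
In a plain model with tails $O(k^{-p})$ and $\sigma<p<2$, or with $\E K^2<\infty$ and $p=2$, this gives
\begin{equation}\label{eq:mart}
\E\max_{i\le n}|W_i|^\sigma\le C\big(n^{1/p}/N\big)^\sigma .
\end{equation}
The same bounds hold for the increments after a stopping time.
\end{lem}

\begin{proof}
An increment of $M$ has norm at most $2K/N$. Split it according to $K\le b$ or $K>b$, and centre each part. Apply Doob's $L^2$ inequality to the first martingale. Apply the Burkholder--Davis--Gundy inequality to the second, together with $(\sum a_i^2)^{\sigma/2}\le\sum|a_i|^\sigma$. For \eqref{eq:mart} take $b=n^{1/p}$ if $p<2$, and $b=\infty$ if $p=2$.
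\end{proof}

\begin{lem}[One player]\label{lem:couple}
Let $(Y_n)$ be any $\calX$-valued process with $Y_0=x_0$. Let $X$ be the macroscopic player driven by a deterministic measurable path $m$. For $n=\lfloor Nt\rfloor$ put
\[
\mathrm{err}(t)=\E\sum_{x'\ne Y_n}\big|N\,\P(Y_{n+1}=x'|Y_0,\dots,Y_n)-A^v(Y_n,x';m(t))\big| .
\]
There is a coupling under which $Y_n=X(n/N)$ for all $n\le NT$, except with probability at most $\int_0^T\mathrm{err}(t)\,dt+CT/N$.
\end{lem}

\begin{proof}
Over slot $n$, $X$ goes from $x$ to $x'\ne x$ with probability $\int_{n/N}^{(n+1)/N}A^v(x,x';m(t))\,dt+O(N^{-2})$. As long as the two paths agree, couple their next steps maximally. The first disagreement then arises in slot $n$ with probability at most $\int_{n/N}^{(n+1)/N}\mathrm{err}(t)\,dt+CN^{-2}$. Sum over $n$.
\end{proof}

\begin{lem}[Sensitivity of a sample]\label{lem:prod}
Let $m,m'\in\Delta$, let $\mu,\mu'$ be the associated state-action laws, and put $\eps=|m-m'|$. Then $|\mu'^{\otimes k}-\mu^{\otimes k}|\le\min(2,k\eps)$.

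Suppose also that $\min_xm_x\ge\rho>0$. Put $\chi=\eps/\sqrt\rho$ and $H_k(\uz)=\sum_{i\le k}(m'_{x_i}/m_{x_i}-1)$, where $z_i=(x_i,a_i)$. Then
\begin{align}
|H_k\,\mu^{\otimes k}|&\le\min(k\eps,\chi\sqrt k),\label{eq:p1}\\
|\mu'^{\otimes k}-(1+H_k)\mu^{\otimes k}|&\le3\min(k\chi^2,\chi\sqrt k),\label{eq:p2}\\
|\mu'^{\otimes k}-\mu^{\otimes k}|&\le2\min(1,\chi\sqrt k).\label{eq:p3}
\end{align}
\end{lem}

\begin{proof}
The first bound follows by changing one factor at a time. Under $\mu^{\otimes k}$, the terms $U_i=m'_{x_i}/m_{x_i}-1$ are independent and centred, with $\E|U_i|=\eps$ and $\E U_i^2\le\chi^2$. This gives \eqref{eq:p1}. The density of $\mu'^{\otimes k}$ is $\prod_i(1+U_i)$. If $k\chi^2\le1$, orthogonality gives
\[
\E\Big(\prod_i(1+U_i)-1-H_k\Big)^2\le(1+\chi^2)^k-1-k\chi^2\le(k\chi^2)^2 ,
\]
and \eqref{eq:p2}, \eqref{eq:p3} follow. If $k\chi^2>1$, then \eqref{eq:p3} is trivial and the left side of \eqref{eq:p2} is at most $2+\chi\sqrt k\le3\chi\sqrt k$.
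\end{proof}

\subsection*{Proof of Proposition \ref{prop:basic}}

By \eqref{eq:drift}, with $f$ computed from $u_N$,
\begin{equation}\label{eq:int}
M^N(t)=M^N(0)+\int_0^tf(M^N(s))\,ds+W_{\lfloor Nt\rfloor}+O((1+t)\eta_N).
\end{equation}
Lemma~\ref{lem:mart} with $\sigma=1$ gives $\E\max_{n\le NT}|W_n|\le C(b\sqrt{T/N}+T\,\Eb[K;K>b])$. This vanishes when $N\to\infty$ and then $b\to\infty$. So on $[0,T]$, $M^N$ is uniformly close in probability to a $2\kappa$-Lipschitz path. This proves tightness, with continuous limits. By \eqref{eq:int} and the continuity of $f$ in $(m,u)$, the limits solve \eqref{eq:ode}.

If the solution is unique, then $M^N\to m$ in probability, locally uniformly. Apply Lemma~\ref{lem:couple} to $Y_n=X_n$ and to the macroscopic player with the limit strategies. By Lemma~\ref{lem:slot} and the continuity of $\Phi$, $\int_0^T\mathrm{err}(t)\,dt\to0$. Since $X(\lfloor N\cdot\rfloor/N)\to X$ almost surely in the Skorohod topology, (a) follows. Skorohod convergence implies convergence at almost every time, so the integral in \eqref{eq:pay} is a bounded continuous function of the path and the strategies. Hence the payoffs converge.\qed

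\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Part (i).} Let $\eps=|m-m'|$. By A3,
\[
|\Phi^w(x,m')-\Phi^w(x,m)|\le\Lambda\eps+\sum_k2kJ_k(m)\,\big|\mu'^{\otimes(k-1)}-\mu^{\otimes(k-1)}\big| .
\]
We also have $|f(m')-f(m)|\le2\kappa\eps+2\max_x|\Phi^u(x,m')-\Phi^u(x,m)|$, and $\omega_\gamma(\eps)\ge\kappa\eps/2$ on $[0,2]$. Lemma~\ref{lem:prod} therefore gives
\[
|f(m')-f(m)|\le C\omega_1(\eps),\qquad
|f(m')-f(m)|\le C\rho^{-1/2}\omega_{1/2}(\eps)\ \text{ if }\min_xm_x\ge\rho .
\]
Let $D(t)$ be the distance between two solutions from $m_0$. Then $D(t)\le C_T\int_0^t\omega_\gamma(D(s))\,ds$ on $[0,T]$. This holds with $\gamma=1$ always, and by \eqref{eq:interior} with $\gamma=1/2$ if $m_0$ is interior. The function $\omega_\gamma$ is nondecreasing and $\omega_\gamma(\eps)/\eps$ is nonincreasing, so $\omega_\gamma$ is continuous on $(0,2]$. Under $(\mathrm O_\gamma)$, Osgood's lemma gives $D\equiv0$.

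Thus the solution is unique for every $u$, and Proposition~\ref{prop:basic} gives asymptotic equivalence. It also gives $R^N(v_N,u_N)\to R(v,u)$ whenever $(v_N,u_N)\to(v,u)$, along any subsequence. On the compact set $\calU^2$, this property implies that $R$ is continuous and that the convergence is uniform.

\medskip
\emph{Part (ii).} For $\gamma=1/2$ take the majority game. For $\gamma=1$ take the contagion game with Dove as the only action. We claim that
\begin{equation}\label{eq:hk}
h_k(y)\ge\tfrac16\min(1,yk^\gamma)\qquad(0\le y\le1,\ k\ge1).
\end{equation}
For contagion this follows from $h_k(y)\ge1-e^{-ky}$. For majority with $k=2j+1$, differentiating the binomial tail gives
\[
h_k'(y)=k\binom{2j}{j}4^{-j}(1-y^2)^j .
\]
Here $\binom{2j}{j}4^{-j}\ge1/(2\sqrt k)$, and $(1-y^2)^j\ge1/2$ for $y\le k^{-1/2}$. So $h_k(y)\ge\frac14\min(1,y\sqrt k)$. Deleting a random vote from an even group shows that $h_{2j+2}=h_{2j+1}$, and \eqref{eq:hk} follows.

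Hence $F(y)\ge\omega_\gamma(y)/6-\kappa y$. Since $(\mathrm O_\gamma)$ fails, the monotone ratio $\omega_\gamma(y)/y$ tends to infinity as $y\downarrow0$. In particular $\kappa'>0$, and there is $\theta\in(0,1)$ with
\begin{equation}\label{eq:push}
F(y)\ge\omega_\gamma(y)/12\qquad(0<y\le\theta).
\end{equation}
Put $T_0=12\int_0^\theta dy/\omega_\gamma(y)<\infty$. Every solution starting in $(0,\theta)$ stays positive, reaches $\theta$ by time $T_0$, and never returns below $\theta$. Its payoff is at least $r_0=\kappa'\theta e^{-\beta T_0}/\beta>0$.

By Proposition~\ref{prop:basic} and \eqref{eq:pay}, $\liminf R^N\ge r_0$ whenever $y^N(0)$ converges to a point of $(0,\theta)$. Since $r_0$ does not depend on that point, a diagonal argument gives configurations with $y^N(0)\to0$ and $\liminf R^N\ge r_0$. The state $x_0$ may be prescribed, and we take $x_0=0$ in the contagion game.

There are also configurations with $y^N(0)\to0$ and $\limsup R^N\le0$. For contagion, put everyone in state $0$. For majority, repeat the argument with negative starting points, using that $F$ is odd. Alternating between the two sequences proves (ii).\qed

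\subsection*{Proof of Theorem \ref{thm:random}}

Let player 1 use $v_N\to v$. Fix $T$ and take $N>2\kappa$. For measures on a countable set write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For probabilities, $H$ bounds the total variation distance, and it does not increase when the same kernel is applied to both. We also use the following chain rule. If the conditional laws of each of $k$ successive draws differ by at most $h$ in $H^2$, then the joint laws differ by at most $kh$. Indeed, $\sum\sqrt{PQ}\ge(1-h/2)^k$.

\medskip
\emph{Step 1: a shadow population.} Let $x$ be the state of player 1, and let $\xi\in\mathbb Z^{\calX}$ count the other players in each state. The profile is $m=(\xi+\mathbf e_x)/N$, where $\mathbf e_x$ is a unit vector. Player 1 is selected with probability $\lambda^N(m)/N$, where $\lambda^N(m)=\sum_kkJ^N_k(m)\le\kappa$. Let $P_{x,\xi}$ be the law of the increment of $\xi$ given that she is not selected. It does not depend on $v_N$.

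The game can be generated as follows. Mark each slot independently with probability $\kappa/N$. In a marked slot, with probability $\lambda^N(m)/\kappa$, draw a meeting conditioned to include player 1. In all other cases draw a meeting conditioned to exclude her.

We add a third component $\zeta\in\mathbb Z^{\calX}$ with $\zeta_0=\xi_0$, and define two Markov laws $\P$ and $\Q$ for $(x,\xi,\zeta)$.
\begin{itemize}
\item In a marked slot, under both laws, $(x,\xi)$ moves as just described. Independently, $\zeta$ receives an increment of law $P_{x_0,\zeta}$.
\item In an unmarked slot, $\xi$ and $\zeta$ receive \emph{the same} increment. Its law is $P_{x,\xi}$ under $\P$, and $P_{x_0,\zeta}$ under $\Q$.
\end{itemize}
A move that would be drawn from a vector with a negative entry is replaced by no move. Under $\P$, $(x,\xi)$ is the true game. Under $\Q$, the increment of $\zeta$ has law $P_{x_0,\zeta}$ given the past and the mark. So $\zeta$ is then an autonomous Markov chain, and its law does not depend on $v_N$.

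\medskip
\emph{Step 2: one slot costs $o(1/N)$.} Let $\rho=\frac12e^{-\kappa T}\min_xm_{0,x}$. For $B>0$ put
\[
\Gamma_B=\{(x,\xi,\zeta):\ \min_{x'}\xi_{x'}\ge\rho N,\ |\xi-\zeta|\le B\}.
\]
We claim that, for fixed $B$,
\begin{equation}\label{eq:hell}
\sup_{\Gamma_B}H^2(P_{x,\xi},P_{x_0,\zeta})=o(1/N).
\end{equation}
Take $N\ge2B/\rho$. Let $q_{\xi,k}$ be the law of the states and actions of $k$ players drawn without replacement from the urn $\xi$. Suppose that $k\le\rho N/2$, and that $i<k$ draws have removed the counts $\tau$. The next state has law $(\xi-\tau)/(N-1-i)$ for one urn and $(\zeta-\tau)/(N-1-i)$ for the other. These laws differ in $H^2$ by at most
\[
\sum_{x'}\frac{(\xi_{x'}-\zeta_{x'})^2}{(N-1-i)(\xi_{x'}-\tau_{x'})}\le\frac{4B^2}{(\rho N)^2}.
\]
By the chain rule, $H^2(q_{\xi,k},q_{\zeta,k})\le4kB^2/(\rho N)^2$. For larger $k$ we use $H^2\le2$.

The probability that player 1 is not selected and that the meeting is $(k,\uz,\ux')$ equals
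\[
\nu(k,\uz,\ux')=(1-k/N)\,q_{\xi,k}(\uz)\,J^N_k(m)\,L^N_k(\uz;\ux'|m).
\]
Define $\nu'$ in the same way from $\zeta$ and $m'=(\zeta+\mathbf e_{x_0})/N$, so that $|m-m'|\le(B+2)/N$. We change first the urn and then the profile. The triangle inequality for $H$ and A4 give
\[
H^2(\nu,\nu')\le\frac{8\kappa B^2}{(\rho N)^2}+\frac{8}{\rho N}\,\Eb[K;K>\rho N/2]+\frac{2\Lambda(B+2)^2}{N^2}.
\]
This is $o(1/N)$ by A1. The masses of $\nu$ and $\nu'$ are at least $1/2$, so normalizing them multiplies $H^2$ by at most $8$. The increment is a function of $(k,\uz,\ux')$. This proves \eqref{eq:hell}.

\medskip
\emph{Step 3: the two laws merge.} Let $E_B$ be the event that the triple leaves $\Gamma_B$ by time $T$. We first show that
\begin{equation}\label{eq:exit}
\lim_{B\to\infty}\limsup_{N\to\infty}\P(E_B)=0 .
\end{equation}
By Proposition~\ref{prop:basic} and \eqref{eq:interior}, $\min_{x'}\xi_{x'}\ge\rho N$ up to time $T$ with probability tending to one. The difference $\xi-\zeta$ changes only in marked slots, whose expected number is at most $\kappa T$. In such a slot it changes by at most twice the total size of two groups. Given the past, each of these sizes exceeds $b$ with probability at most $\Eb[K;K>b]/\kappa+2\kappa/b$. By A1, $\max_{n\le NT}|\xi_n-\zeta_n|$ is therefore tight, and \eqref{eq:exit} follows.

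Let $\Q'$ use the kernel of $\Q$ on $\Gamma_B$ and the kernel of $\P$ elsewhere. Write $d_T$ for the total variation distance of paths up to time $T$. By \eqref{eq:hell} and the chain rule, $d_T(\P,\Q')\to0$. The chains $\Q$ and $\Q'$ can be coupled to agree until they leave $\Gamma_B$. Hence
\[
d_T(\P,\Q)\le d_T(\P,\Q')+\Q'(E_B)\le2d_T(\P,\Q')+\P(E_B).
\]
Letting $N\to\infty$ and then $B\to\infty$ gives $d_T(\P,\Q)\to0$. In particular \eqref{eq:exit} also holds for $\Q$.

\medskip
\emph{Step 4: the limit.} Put $S^N(t)=(\zeta_{\lfloor Nt\rfloor}+\mathbf e_{x_0})/N$. Under $\P$, $S^N-M^N\to0$ in probability, locally uniformly. By Step 3 and Proposition~\ref{prop:basic}, the $\Q$-laws of $S^N$ are tight, with limits carried by $\Sol(u,m_0)$. These laws do not depend on $v_N$. Choose the further subsequence so that they converge, and call the limit $\Pi$.

Under $\Q$, the next values of $x$ and of $\zeta$ are independent given the past of the triple, and $\zeta$ is autonomous. So conditioning also on the \emph{whole} path of $\zeta$ does not change the jump probabilities of $x$. These sum to at most $\kappa/N$. On $\Gamma_B$, by Lemma~\ref{lem:slot} and the uniform continuity of $\Phi$, they equal $(A^v(x,x';S^N(n/N))+o(1))/N$.

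Apply Lemma~\ref{lem:couple} conditionally on $\zeta$, with the path $S^N$. The mean of $\int_0^T\mathrm{err}(t)\,dt$ is at most $o(1)+2\kappa T\,\Q(E_B)$ for every $B$, so it tends to $0$. Thus, with probability tending to one, player 1 agrees at all grid times up to $T$ with a macroscopic player driven by $S^N$.

Two macroscopic players can be coupled to agree on $[0,T]$, except with probability at most the time integral of the largest $\ell^1$ difference between their rate vectors. By Skorohod's representation we may assume that $S^N\to m$ almost surely, locally uniformly. This gives the stated convergence in law under $\Q$, and Step 3 transfers it to $\P$.

By \eqref{eq:pay}, $R^N(v_N,u)\to\int R(v,u;m)\,\Pi(dm)$. This holds for every sequence $v_N\to v$, so the convergence is uniform on the compact set $\calU$.\qed

\subsection*{Proof of Theorem \ref{thm:rate}}

Put $\sigma=2(p-1)\in(1,2]$. Then $\alpha=\sigma(1-1/p)\le p-1$, so $\eta_N\le Ce_N$. Also $\sigma<p$ if $p<2$. The solution is unique because $\E K^{3/2}<\infty$. Fix $T$, and let $\rho>0$ be a lower bound for the coordinates of $m(t)$ on $[0,T+1]$.

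\medskip
\emph{Step 1: expansion of the coefficients.} We have
\[
\E\big[K\min(K\chi^2,\chi\sqrt K)\big]\le C\chi^\sigma\qquad(\chi>0).
\]
For $p=2$ this is immediate. For $p<2$, split at $K=\chi^{-2}$ and use the tail bound.

The function $H_k$ of Lemma~\ref{lem:prod} is linear in $m'-m$. Hence, whenever $\min_xm_x\ge\rho$, there is a linear map $D_{x,m}$ on the vectors of sum zero such that, for all $m'\in\Delta$,
\begin{equation}\label{eq:taylor}
\begin{gathered}
\|D_{x,m}\|\le\ell,\qquad|\Phi^w(x,m')-\Phi^w(x,m)|\le\ell\,|m'-m|,\\
|\Phi^w(x,m')-\Phi^w(x,m)-D_{x,m}(m'-m)|\le C\rho^{-1}|m'-m|^\sigma .
\end{gathered}
\end{equation}
Here $\ell=C\min(\E K^2,\rho^{-1/2}\E K^{3/2})$. By the product rule in \eqref{eq:ode}, the same bounds hold for $f$, with a linear map $Df(m)$, after enlarging $C$. Below, $C_T$ denotes constants of the form $C\rho^{-C}e^{C(\ell+1)T}$.

Let $Z_n=M_n-m(n/N)$. Equation \eqref{eq:int} and Gronwall's lemma give
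\[
\max_{n\le NT}|Z_n|\le C_T\Big(|Z_0|+\max_{n\le NT}|W_n|+\eta_N\Big).
\]
By \eqref{eq:mart} and $|Z_n|\le2$, for $n\le NT$,
\begin{equation}\label{eq:strong}
\E|Z_n|^2\le2\,\E|Z_n|^\sigma\le C_Te_N .
\end{equation}

\medskip
\emph{Step 2: the fluctuation seen by player 1.} Let $\calG_n$ be generated by $X_0,\dots,X_n$, and put $B_n=\E\big|\E[Z_n|\calG_n]\big|$. We show that $B_n\le C_Te_N$.

By duality, $B_{n+1}$ is the supremum of $\E\langle\varphi,Z_{n+1}\rangle$ over vectors $\varphi=\varphi(X_0,\dots,X_{n+1})$ with entries in $[-1,1]$. Put $\varphi_{x'}=\varphi(X_0,\dots,X_n,x')$ and $\varphi_*=\varphi_{X_n}$. These are $\calG_n$-measurable. Write
\[
\E\langle\varphi,Z_{n+1}\rangle=\E\langle\varphi_*,Z_{n+1}\rangle+\E\langle\varphi-\varphi_*,Z_n\rangle+\E\langle\varphi-\varphi_*,Z_{n+1}-Z_n\rangle .
\]
By \eqref{eq:drift} and \eqref{eq:taylor}, $\E[Z_{n+1}|\calF_n]$ differs from $Z_n+N^{-1}Df(m(n/N))Z_n$ by at most $C_T(|Z_n|^\sigma+\eta_N)/N$. So the first term is at most $(1+\ell/N)B_n+C_Te_N/N$.

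The second term equals $\E\sum_{x'\ne X_n}\P(X_{n+1}=x'|\calF_n)\langle\varphi_{x'}-\varphi_*,Z_n\rangle$, where
\[
N\,\P(X_{n+1}=x'|\calF_n)=A^v(X_n,x';m(n/N))+O(\ell|Z_n|+\eta_N).
\]
The leading part is $\calG_n$-measurable. By \eqref{eq:strong}, the second term is at most $2\kappa B_n/N+C_Te_N/N$.

In the third term, $\varphi=\varphi_*$ unless player 1 is selected. She is in a group of size $k\le N$ with probability $kJ_k/N$, and then $|Z_{n+1}-Z_n|\le2(k+\kappa)/N$. So the third term is at most $C\,\E[K^2;K\le N]/N^2\le C\eta_N/N$.

Altogether $B_{n+1}\le(1+(\ell+2\kappa)/N)B_n+C_Te_N/N$. Since $B_0\le e_N$, the claim follows.

\medskip
\emph{Step 3: proof of (i) and (ii).} The map $D_{X_n,m(n/N)}$ is $\calG_n$-measurable. So \eqref{eq:taylor}, \eqref{eq:strong} and Step 2 give, for $t\le T$ and $n=\lfloor Nt\rfloor$,
\[
\E\big|\E[\Phi^v(X_n,M_n)|\calG_n]-\Phi^v(X_n,m(t))\big|\le C_Te_N .
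\]
The rate components of this bound, with Lemmas~\ref{lem:slot} and~\ref{lem:couple}, prove (i). Uniformity in $u$ comes from \eqref{eq:interior}. The payoff component, with (i) and $\P(X(t)\ne X(n/N))\le\kappa/N$, gives
\[
\big|\E\,r^v(X^N(t),M^N(t))-\E\,r^v(X(t),m(t))\big|\le C_te_N .
\]
If the solution stays away from the boundary, $\rho$ and $\ell$ do not depend on $T$. If $p=2$, then $\ell\le C\,\E K^2$ and we may take $\rho=e^{-\kappa(T+1)}\min_xm_{0,x}$. In both cases $C_t\le Ce^{\beta_0t}$, with $\beta_0$ as stated. Now \eqref{eq:pay} proves (ii).

\medskip
\emph{Step 4: proof of (iii).} Take states $\pm1$, one action and a balanced initial population. At each meeting one fair coin is tossed, and all members adopt its value. The gain of a member of a group of size $k\ge3$ is defined as follows. Choose at random two disjoint sets of $j=\lfloor(k-1)/2\rfloor$ other members. She receives the product of the signs of their two sums of states before the toss. For $k\le2$ the gain is $0$.

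The ODE for the mean state is $\dot y=-\kappa y$, so $y\equiv0$. The payoff rate is $r(y)=\sum_{k\ge3}kJ_k\,h_j(y)^2$, with $h_j$ as in the majority game. Thus $r(0)=0$ and $R=0$. By \eqref{eq:hk} and $j\ge k/4$, for $y\neq0$,
\[
r(y)\ge c\,\E[K;K\ge3y^{-2}]\ge c|y|^\sigma .
\]
Let $y_n$ be the mean state in slot $n$. For at least one value of the coin, a meeting of size $k$ changes $y_n$ by at least $k/N$. Since $\P(N^{1/p}\le K\le N)\ge c/N$, it follows that
\[
\P\Big(\max_{i\le N}|y_i|\ge\tfrac12N^{1/p-1}\Big)\ge c .
\]
The process $(1-\E[K;K\le N]/N)^{-n}y_n$ is a martingale, and its prefactor lies in $[1,C]$ for $n\le2N$. Doob's maximal inequality gives $\E|y_n|\ge cN^{1/p-1}$ for $N\le n\le2N$. By Jensen's inequality, $\E|y_n|^\sigma\ge cN^{-\alpha}$ for these $n$. Since $r\ge0$, \eqref{eq:pay} yields $R^N\ge cN^{-\alpha}-CN^{1-p}$. As $\alpha<p-1$, this proves (iii).\qed

\subsection*{Proof of Proposition \ref{prop:ex}}

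\emph{Part (i).} The formula for $h_k'$ shows that $h_k$ is concave on $[0,1]$, strictly so for $k\ge3$. Hence $F>0$ on $(0,1)$, and $|y|$ is nondecreasing along solutions. By \eqref{eq:push}, $F(y)\ge cy^{2p-2}$ on $(0,\theta]$. Separation of variables gives existence and uniqueness of $y^*$. It also shows that $\pm y^*$ are the only solutions that leave $0$ immediately. The law of $y^N$ is symmetric. By Proposition~\ref{prop:basic}, it remains to show that every limit of $y^N$ leaves $0$ immediately.

Choose $q\in(2/3,1/p)$ and put $a_N=N^{q-1}$. Suppose that $|y_n|<a_N$. A meeting with $4N^q\le K\le N$ occurs with probability at least $cN^{-pq}$. The sum $S$ of its states satisfies $\E[S^2|\calF_n,K]\le K^2y_n^2+K$. So for large $N$, $|S|\le K/2$ with probability at least $1/2$. In that case $|y_{n+1}-y_n|=(K-|S|)/N\ge2a_N$. Hence $|y^N|$ reaches $a_N$ in expected time $O(N^{pq-1})=o(1)$. By symmetry we may assume that it does so on the positive side.

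Fix $\theta'\le\theta$. Suppose that, at a stopping time, $y^N\in[a,2a)$ with $a=2^ia_N\le\theta'/2$. On $[a/2,2a]$ the drift per slot is at least $c_1a^{2p-2}/N$, by \eqref{eq:drift} and because $\eta_N=O(N^{1-p})=o(a_N^{2p-2})$. Consider the next $n_a=\lceil2Na^{3-2p}/c_1\rceil$ slots. If the martingale part stays smaller than $a/2$ in absolute value, then $y^N$ reaches $2a$ during these slots without first falling below $a/2$. By \eqref{eq:mart} with $\sigma=1$, this fails with probability at most
\[
\frac{Cn_a^{1/p}}{Na}\le C(Na^3)^{-(p-1)/p}.
\]
The sum of these probabilities over $i$ tends to $0$, because $Na_N^3=N^{3q-2}\to\infty$. The sum of the durations $n_a/N$ is at most $C\theta'^{\,3-2p}$. So in any limit, $|y|$ reaches $\theta'/2$ by time $C\theta'^{\,3-2p}$ almost surely. Let $\theta'\downarrow0$.

\medskip
\emph{Part (ii).} The claim for Dove is clear. If player 1 plays Hawk, she enters state $1$ at her first meeting, after a time of bounded mean. From then on the number $I$ of players in state $1$ is positive and nondecreasing.

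Take $N$ large. Suppose that $i\le I<2i$ and $I<N/4$, where $i$ is a power of $2$. Put $k=\max(2,\min(i,\lfloor N/i\rfloor))$. Then $k\le2i$, $k\le\sqrt N$ and $kI\le2N$. A meeting with $k\le K\le N$ has probability at least $k^{-p}/2$. Exactly one of its first $k$ members is in state $1$ with probability at least
\[
k\,\frac IN\Big(1-\frac{2I}N\Big)^{k-1}\ge c\,\frac{ki}N .
\]
Such a meeting increases $I$ by at least $k/2$, so at most $4i/k$ of them are needed to reach $2i$. The expected waiting time for each is at most $Ck^{p-1}/i$. The expected time spent in this range is therefore at most
\[
Ck^{p-2}\le C\big(i^{p-2}+(N/i)^{p-2}\big).
\]
Since $p<2$, the sum over the powers of two $i\le N$ is bounded in $N$.\qed

\begin{thebibliography}{99}
\bibitem{BB} R. Bafico, P. Baldi. Small random perturbations of Peano phenomena. \emph{Stochastics} 6, 1982.
\bibitem{BHK} R. Basna, A. Hilbert, V. N. Kolokoltsov. A $1/n$ Nash equilibrium for non-linear Markov games of mean-field-type on finite state space. arXiv:1403.0426.
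\bibitem{BLB} M. Bena\"im, J.-Y. Le Boudec. A class of mean field interaction models for computer and communication systems. \emph{Performance Evaluation} 65, 2008.
\bibitem{DF} P. Diaconis, D. Freedman. Finite exchangeable sequences. \emph{Annals of Probability} 8, 1980.
\bibitem{DGG} J. Doncel, N. Gast, B. Gaujal. Discrete mean field games: existence of equilibria and convergence. \emph{Journal of Dynamics and Games} 6, 2019.
\bibitem{EK} S. N. Ethier, T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{FLP} D. Fudenberg, D. Levine, W. Pesendorfer. When are nonanonymous players negligible? \emph{Journal of Economic Theory} 79, 1998.
\bibitem{Gast} N. Gast. Expected values estimated via mean-field approximation are $1/N$-accurate. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 1, 2017.
\bibitem{GG} N. Gast, B. Gaujal. Markov chains with discontinuous drifts have differential inclusion limits. \emph{Performance Evaluation} 69, 2012.
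\bibitem{Harris} T. E. Harris. \emph{The Theory of Branching Processes}. Springer, 1963.
\bibitem{Lacker} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Annals of Applied Probability} 30, 2020.
\bibitem{MSS} T. Mach, A. Sturm, J. M. Swart. Recursive tree processes and the mean-field limit of stochastic flows. \emph{Electronic Journal of Probability} 25, 2020. Numbering as in arXiv:1812.10787.
\bibitem{MPKA} R. Muslim, J.-M. Park, J. Kim, R. Anugraha NQZ. Effect of higher-order interactions on noisy majority-rule dynamics with random group sizes. arXiv:2602.01902.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{TLEA} H. Tembine, J.-Y. Le Boudec, R. El-Azouzi, E. Altman. Mean field asymptotics of Markov decision evolutionary games and teams. \emph{GameNets}, 2009; arXiv version, 2011.
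\bibitem{Zan} D. H. Zanette. A note on the consensus time of mean-field majority-rule dynamics. arXiv:0909.2246.
\end{thebibliography}
\end{document}
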